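# A Critical Condition Number for Masked Model Aggregation in Decentralized Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Decentralized Federated Learning (DFL) methods such as DisPFL and DA-DPFL average each weight over those neighbors whose masks retain it. We ask whether this rule can make training diverge when every loss is smooth and strongly convex. It can, and we determine exactly when. Every static network with fixed masks has a *critical condition number*, given by a variational formula. Below it, training with small steps is stable for all losses. Above it, there are quadratic losses with a common minimizer on which training diverges for all small steps. Neither local steps nor model reuse moves this threshold.

For worst-case masks, the threshold is infinite on the complete network and below $394$ on every other connected network. It equals $50+7\sqrt{51}\approx99.99$ on a ring and $1+\Theta(M^{-1/2})$ on triangle-free $M$-regular networks. For one local step per round, we also find the exact threshold at each step size.

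**Index Terms:** Personalized Federated Learning, Model Pruning, Decentralized Federated Learning, Robust Stability.

## I. Introduction

Pruning lowers the communication and training costs of DFL, and client-specific masks provide personalization. When masks differ, a client receives each weight from only some of its neighbors. DisPFL [2] therefore divides the sum of the available copies by their number. DA-DPFL, due to Long *et al.* [1], keeps this rule and adds two mechanisms. Clients prune further as training proceeds, and each may wait for up to $N$ neighbors in order to reuse their freshly trained models. It is evaluated on ring, fully connected and randomly varying networks.

The convergence theorem of [1] relies on its Assumption 3, which replaces the number of available copies by the neighborhood size. This identity holds for all weight values only if every neighbor of a client that retains a weight also retains it. On a connected static network, all masks must then coincide. This leaves a basic question open:

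*Once pruning makes the masks differ, on which networks does masked aggregation still converge, and can model reuse change the answer?*

**The contributions are as follows.** **(i)** For every directed network, every set of masks and every step size in the usual range, we give a necessary and sufficient condition for convergence with one local step. **(ii)** We find the exact small-step threshold with stochastic gradients, multiple local steps and the random schedule of DA-DPFL. It depends only on the network and the masks. **(iii)** We evaluate the threshold on standard topologies and show that only the complete network tolerates every condition number. **(iv)** We give a ring instance that diverges for every positive step size, and another that diverges although all clients have the same data.

## II. Related Work

**Sparse FL:** FedDST [3] and Zhou *et al.* [4] average each weight over its holders at a server, and [4] proves convergence. This corresponds to our complete network. In the decentralized setting, [2] proves a generalization bound and [1] proves convergence under the assumption above. Recent methods exchange randomly selected coordinates [5] or fragments [6] of dense models. To our knowledge, no earlier work characterizes convergence for persistent, unequal masks on an incomplete network.

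**Inconsistent Weights:** If all coordinates share one stochastic mixing matrix, diffusion approaches the minimizer of a reweighted objective [7]. Unequal amounts of local work have a similar effect [8], and inconsistent adaptive step sizes can prevent convergence in minimax problems [9]. The closest setting to ours is the coupled diffusion of Alghunaim and Sayed [10], in which each block of variables has its own mixing matrix. Their algorithm compensates for the stationary distribution of each block. Masked aggregation makes no such correction, and we determine when it can do without one.

**Robust Control:** We treat gradients as uncertain feedback, as in Lessard *et al.* [11]. Colombino and Smith [12] proved that the structured singular value of a nonnegative matrix equals its diagonal-scaling bound. That theorem is the source of our sharpness. We also borrow the principle, used there, that the gain of a positive system is attained at zero frequency. The reduction of masked training to such a system, the treatment of reuse and the network thresholds are new here.

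## III. Problem Fundamentals & Preliminaries

Client $k\in\mathcal K=\{1,\dots,K\}$ receives models from a fixed set $\mathcal G_k\subseteq\mathcal K\setminus\{k\}$. Links may be one-way. The client has a loss $F_k$ and a mask $\mathbf m_k\in\{0,1\}^d$, and the intended objective is

$$\min_\omega\ \frac1K\sum_kF_k(\omega\odot\mathbf m_k).\tag{1}$$

Masks are fixed, except in Remark 4. Let $S_i=\{k:\mathbf m_k(i)=1\}$ be the *holders* of coordinate $i$, and let $\Omega=\{(k,i):k\in S_i\}$. The state $x\in\mathbb R^\Omega$ lists all retained weights, and $x_k$ is the block of client $k$. Let $f_k$ be the restriction of $F_k$ to its retained coordinates, and put $g(x)=(\nabla f_k(x_k))_k$. The Euclidean norm is $|\cdot|$.

Masked aggregation is the matrix $W=\bigoplus_iW_{S_i}$, whose nonzero entries are

$$W_S(k,j)=\frac1{n_k}\quad\text{for }j\in(\mathcal G_k\cup\{k\})\cap S,\qquad n_k=|(\mathcal G_k\cup\{k\})\cap S|.\tag{2}$$

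A *schedule* is an acyclic set of links along which the receiver waits for the sender's new model. Write $W=A+B$, where $A$ holds the entries on those links. Thus $A$ is nilpotent and $B$ contains the diagonal. One round maps $x$ to $x^+$ by

$$y=Ax^++Bx,\qquad x_k^+=\text{the result of }E_l\text{ gradient steps of size }\eta\text{ on }f_k\text{ from }y_k.\tag{3}$$

The empty schedule, $N=0$, is DisPFL. DA-DPFL draws a new schedule in each round. We say that $x^t$ *diverges geometrically* if $|x^t|\ge c_0\lambda^t$ for some $c_0>0$ and $\lambda>1$.

## IV. The Critical Condition Number

### A. Overview

The matrix $W$ is stochastic with positive diagonal, so $\Pi=\lim_nW^n=\bigoplus_i\Pi_{S_i}$ exists. On an undirected network, each connected component $C$ of a holder set has stationary distribution $\pi_C(k)\propto n_k$.

For small steps, the copies of the weight in $C$ nearly agree, and their common value descends the loss $\sum_k\pi_C(k)f_k$. Different coordinates therefore descend *different* losses, like players in a game. Stability depends on how far the distributions $\pi_C$ are from being restrictions of one weighting of the clients.

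### B. Definition

For $w\in(0,\infty)^K$, let $\|x\|_w^2=\sum_kw_k|x_k|^2$, and use the same symbol for the operator norm. Define

$$R_\varepsilon=\varepsilon W\big(I-(1-\varepsilon)W\big)^{-1}\quad(0<\varepsilon\le1),\qquad R_0=\Pi,$$

$$\rho_\varepsilon=\inf_w\|R_\varepsilon\|_w,\qquad\kappa^*(\varepsilon)=\frac{\rho_\varepsilon+1}{\rho_\varepsilon-1}.\tag{4}$$

Each $R_\varepsilon$ is stochastic, so $\rho_\varepsilon\ge1$. The **critical condition number** is $\kappa^*=\kappa^*(0)\in(1,\infty]$.

For a probability vector $\pi$ on $C$, the Cauchy–Schwarz inequality gives

$$\|\mathbf 1\pi^\top\|_w^2=\Big(\sum_{k\in C}w_k\Big)\Big(\sum_{k\in C}\frac{\pi(k)^2}{w_k}\Big).\tag{5}$$

On an undirected network, $\rho_0^2-1$ is therefore the largest $\chi^2$-divergence of a $\pi_C$ from $w$ conditioned on $C$, minimized over $w$.

## V. Theoretical Analysis

**Assumption 1 (Losses).** Each $F_k$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$. Put $\kappa=L/\mu$.

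**Assumption 2 (Gradient noise).** Conditionally on the current schedule and on everything computed before it, each stochastic gradient is unbiased with variance at most $\sigma^2$.

**Assumption 3 (Scheduling).** Each round's schedule is drawn from a fixed distribution, independently of the past.

Assumption 3 covers a random client order with any waiting threshold $N$. All counterexamples below satisfy Assumption 1.

**Theorem 1.** *Let $E_l=1$, let gradients be exact, let $0<\eta\le2/(L+\mu)$, and put $\varepsilon=\eta(L+\mu)/2$.*

*(a) If $\kappa<\kappa^*(\varepsilon)$, then for all losses satisfying Assumption 1 and any fixed schedule, $x^t$ converges geometrically. The limit depends on neither the schedule nor $x^0$.*

*(b) If $\kappa\ge\kappa^*(\varepsilon)$, there are quadratic losses for which $x^t$ fails to converge for every $x^0$ and every sequence of schedules.*

*(c) If $\kappa>\kappa^*(\varepsilon)$, there are quadratic losses, all minimized at $0$, for which $x^t$ diverges geometrically under every fixed schedule, for almost every $x^0$.*

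*Proof.* See Appendix B.

**Theorem 2.** *Let Assumptions 1 to 3 hold and let $E_l\ge1$.*

*(a) If $\kappa<\kappa^*$, there is a unique $x^*$ with $\Pi x^*=x^*$ and $\Pi g(x^*)=0$. For $0<\eta\le\eta_0$,*

$$\mathbb E|x^t-x^*|^2\le C(1-c_1\eta)^t|x^0-x^*|^2+C\eta\big(\sigma^2+|g(x^*)|^2\big).$$

*The positive constants $\eta_0,c_1,C$ depend only on $W,\mu,L,E_l$ and the schedule distribution.*

*(b) If $\kappa>\kappa^*$, there is one family of quadratic losses, all minimized at $0$, with the following property. For every $E_l$, every schedule distribution and all sufficiently small $\eta$, the mean $\mathbb Ex^t$ diverges geometrically for almost every $x^0$.*

*(c) If $\kappa>\kappa^*$ and $\eta$ is sufficiently small, the conclusion of Theorem 1(b) holds for $E_l$ exact local steps.*

*Proof.* See Appendix C.

**Remark 1.** Reuse changes the speed at which each coordinate moves, but not the relative weights it gives to the clients (Lemma 2). This is why $N$ does not enter $\kappa^*$. Part (c) rules out adaptively chosen schedules as well.

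**Remark 2.** If all masks coincide on a strongly connected network, take $w$ to be the stationary distribution. Jensen's inequality gives $\rho_\varepsilon=1$. Unequal pruning is thus the sole cause of a finite threshold.

Let $\kappa^*(\mathcal G)$ be the minimum of $\kappa^*$ over all dimensions and masks.

**Theorem 3.**

*(a) The complete network has $\kappa^*(\mathcal G)=\infty$. Every other strongly connected network satisfies*

$$\kappa^*(\mathcal G)\le\Big(\frac{\sqrt\tau+1}{\sqrt\tau-1}\Big)^2<394,\qquad\tau=\frac{1+14\sqrt2}{17}.$$

*The undirected path on three clients attains the first bound.*

*(b) Every undirected network of maximum degree $M\ge2$ satisfies*

$$\kappa^*(\mathcal G)\ge\Big(\frac{\sqrt{M+1}+\sqrt2}{\sqrt{M+1}-\sqrt2}\Big)^2.$$

*If it is $M$-regular and triangle-free, then also*

$$\kappa^*(\mathcal G)\le\frac{\beta+3M+1}{\beta-3M-1},\qquad\beta=\sqrt{(M+1)(M^2+6M+1)}.$$

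*(c) The undirected ring with $K\ge4$ has $\kappa^*(\mathcal G)=50+7\sqrt{51}$.*

*(d) The directed ring with $K\ge3$ has $\kappa^*(\mathcal G)=(\sqrt{K-1}+1)/(\sqrt{K-1}-1)$.*

*Proof.* See Appendix D.

Both bounds in (b) are $1+\Theta(M^{-1/2})$, so on these networks a larger neighborhood lowers the worst-case threshold. For $M=10$, the threshold lies between $6.18$ and $6.60$.

**Remark 3 (Time-varying links).** Suppose the network is redrawn together with the schedule, and a link has positive probability exactly when its reverse does. Theorem 2(a,b) then holds with $\Pi$ defined as at the end of Appendix A. If the distribution is invariant under relabeling the clients, $\Pi$ is an orthogonal projection and $\kappa^*=\infty$. Uniformly resampled neighbors with equally fast clients therefore avoid the instability.

## VI. Examples and a Remedy

In both examples, the network is an undirected ring, $d=K$, and client $k$ retains coordinates $k-1,k,k+1$ modulo $K$.

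### A. Divergence at Every Step Size

**Proposition 1.** *Let $K\ge4$, $N=0$, $E_l=1$ and*

$$F_k(\omega)=\tfrac32|\omega|^2+\tfrac12(8\omega_{k-1}-13\omega_k+8\omega_{k+1})^2,$$

*so that $\mu=3$ and $\kappa=100$. With exact gradients and any $\eta>0$, the iterates diverge geometrically for almost every $x^0$.*

*Proof.* The states with $x_k=(u,v,u)$ for all $k$ form an invariant subspace. On it, aggregation maps $(u,v)$ to $(\frac{u+v}2,\frac{2u+v}3)$. The gradient at $(u,v)$ is $(131u-104v,\,-208u+172v)$. One round is therefore

$$\Psi=\begin{pmatrix}(3+23\eta)/6&(3-185\eta)/6\\(2-32\eta)/3&(1+140\eta)/3\end{pmatrix},\qquad\det(I-\Psi)=-150\eta^2<0.$$

Hence the round has a real eigenvalue greater than $1$. ∎

**Remark 4 (Mask updates).** Divergence can persist under pruning and regrowth. Let $\eta\le2/303$, so that $\Psi$ has positive entries, and start on its Perron eigenvector with $u,v>1$. Add extra coordinates to the same layer, each with loss $\frac32(\omega_j-1)^2$, initialized and regrown at $0$.

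The extra weights stay in $[0,1)$ and have nonzero gradients. A client's three original weights stay above $1$, and the original coordinates it lacks have zero gradient. Suppose magnitude pruning leaves at least three weights, and gradient-based regrowth adds no more weights than were just dropped. Then both operations affect only extra coordinates, and the original ones diverge as before.

### B. Identical Data

**Proposition 2.** *Let $K\ge20$, and give every client the loss $F(\omega)=\frac12(\sum_i\omega_i)^2+\frac\mu2|\omega|^2$ with $\mu>0$ sufficiently small. For every $E_l$, every rotation-invariant schedule distribution and all small $\eta$, the mean $\mathbb Ex^t$ diverges geometrically for almost every $x^0$.*

*Proof.* We apply (9) from Appendix C. By symmetry, $\Gamma$ is a positive multiple of $I$. The matrix $\pi HU$ is circulant, with eigenvalues

$$\mu+\tfrac17(1+2\cos\varphi)(3+4\cos\varphi),$$

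where $\varphi$ runs over the multiples of $360^\circ/K$. The product is negative when $-\frac34<\cos\varphi<-\frac12$. This range contains an arc longer than $18^\circ$, so it contains one of the multiples. ∎

### C. Symmetric Aggregation

On an undirected network of maximum degree $M$, replace (2) by weight $1/(M+1)$ on each neighboring holder, with the remaining weight on the client itself. This uses the same messages. It is a standard constant-weight rule [13] applied to each coordinate, in the manner of [10].

The proofs of Theorems 1 and 2 apply to any stochastic $W$ with positive diagonal that respects the links. Here $W$ is symmetric, so $\rho_\varepsilon=1$ and part (a) of each theorem holds for every $\kappa$. Moreover, $x^*$ solves (1) whenever the holder sets are connected.

## VII. Conclusions

Masked aggregation has an exact stability threshold, set by the mismatch among the stationary distributions of its coordinates. Model reuse leaves the threshold unchanged, whereas symmetric weights remove it.

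The thresholds are worst cases over strongly convex losses with fixed masks. They do not say how often the instability occurs in neural network training, and a general criterion for evolving masks remains open.

## Appendix

Put $a=(L+\mu)/2$ and $\theta=(L-\mu)/(L+\mu)$. Then $\kappa<\kappa^*(\varepsilon)$ is equivalent to $\theta\rho_\varepsilon<1$.

Differences of gradients satisfy $(L+\mu)\langle\Delta g_k,\Delta x_k\rangle\ge\mu L|\Delta x_k|^2+|\Delta g_k|^2$ [14, Thm. 2.1.12]. Completing the square gives

$$g(x)=a(x-h(x)),\qquad\text{with each block }h_k\text{ a }\theta\text{-Lipschitz function of }x_k.\tag{6}$$

Let $\mathcal O$ be the set of symmetric matrices $O=\bigoplus_kO_k$ with $\|O_k\|\le\theta$. For $O\in\mathcal O$, the blocks of $H=a(I-O)$ have spectrum in $[\mu,L]$. They are Hessians of admissible quadratics $f_k$, which extend to $F_k$ by adding $\frac\mu2\omega_i^2$ on each pruned coordinate.

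We also use the following fact. If a matrix has an eigenvalue of modulus greater than $1$, its iterates diverge geometrically from every point not annihilated by a corresponding left eigenvector.

### A. Auxiliary Lemmas and Proofs

**Lemma 1.** *Let $R$ be an entrywise nonnegative matrix on $\mathbb R^\Omega$, and let $\rho=\inf_w\|R\|_w$. If $\theta\rho\ge1$, some $O\in\mathcal O$ has $\det(I-RO)=0$. If $\theta\rho>1$, some $O\in\mathcal O$ has $\det(I-RO)<0$.*

*Proof.* We first find $b\ne0$ with $|(Rb)_k|\ge\rho|b_k|$ for all $k$. This step is [12, Prop. 7 and Thm. 8], and we include a short proof. For a probability vector $p$ on $\Omega$, put

$$\phi_k(p)=|(R\sqrt p)_k|^2-\rho^2|(\sqrt p)_k|^2,$$

with the square root taken entrywise. Each $\phi_k$ is concave, because $R\ge0$ and $\sqrt{p_ep_{e'}}$ is concave.

The norm of a nonnegative matrix is attained at a nonnegative vector. Hence $\max_p\sum_kw_k\phi_k(p)\ge0$ for all $w>0$, and by continuity for all $w\ge0$. The minimax theorem gives one $p$ with $\phi_k(p)\ge0$ for all $k$. Take $b=\sqrt p$.

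Put $y=Rb\ne0$. Since $|b_k|\le|y_k|/\rho$, a multiple $O_k$ of a reflection or of the identity satisfies $O_ky_k=b_k$ and $\|O_k\|\le1/\rho$. Then $ROy=y$, which proves the first claim.

For the second claim, write this $O$ as $\sum_es_ev_ev_e^\top$, with orthonormal eigenvectors each lying in one client's block. Let $s$ vary over $[-\theta,\theta]^\Omega$. The function $\det(I-\sum_es_eRv_ev_e^\top)$ is affine in each $s_e$, equals $1$ at the origin, and vanishes at an interior point.

Its value at that point is a combination of all its vertex values with strictly positive coefficients. If no vertex value were negative, all would be zero and the function would vanish identically, a contradiction. ∎

Regard $W$ as a Markov chain on $\Omega$ with $r$ closed classes. Let the rows of $\pi\in\mathbb R^{r\times\Omega}$ be their stationary distributions, and let the columns of $U\in\mathbb R^{\Omega\times r}$ be their absorption probabilities. Then $\Pi=U\pi$ and $\pi U=I$. For a schedule, put

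$$Q=(I-A)^{-1}=\sum_{n\ge0}A^n,\qquad P=QB=I-Q(I-W).$$

**Lemma 2.** *The matrix $P$ is stochastic and $PU=U$. Under Assumption 3, there are a matrix $\nu$ and a positive diagonal matrix $\Gamma$ such that*

$$(\mathbb EP)^n\to U\nu,\qquad\nu U=I,\qquad\nu\,\mathbb EP=\nu,\qquad\nu\,\mathbb EQ=\Gamma\pi.$$

*For independent copies $P_1,P_2,\dots$, the quantity $\mathbb E\|(I-U\nu)P_n\cdots P_1\|^2$ decays geometrically.*

*Proof.* The first assertion follows from the two formulas for $P$ and from $WU=U$.

Since $B$ has a positive diagonal, $P\ge B+AB$ is positive wherever $W$ is. Conversely, each positive entry of $P$ comes from a path of $W$. Thus $\mathbb EP$ has a positive diagonal and the same closed classes as $W$. Its absorption probabilities are $U$, because $PU=U$. Taking its stationary distributions as the rows $\nu_C$ gives the first three relations.

The row $\nu_C\mathbb EQ$ is nonnegative, nonzero and supported on $C$. It satisfies

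$$\nu_C\,\mathbb EQ\,(I-W)=\nu_C(I-\mathbb EP)=0,$$

so it is a positive multiple $\gamma_C\pi_C$.

There are finitely many schedules. Hence, for some $p_0>0$, every product of $|\Omega|$ factors has entries at least $p_0$ within each closed class. It also sends mass at least $p_0$ from every state to the closed classes.

By the first property, $P_n\cdots P_1x$ tends to a constant $z_C$ on each class $C$. By the second, $P_n\cdots P_1(x-Uz)$ then tends to zero on all of $\Omega$. So $Z_n=(I-U\nu)P_n\cdots P_1\to0$, and bounded convergence gives $\mathbb E\|Z_n\|^2\to0$.

Finally, $PU=U$ gives $Z_{n+m}=[(I-U\nu)P_{n+m}\cdots P_{n+1}]Z_n$, with independent factors. The sequence $\mathbb E\|Z_n\|^2$ is therefore submultiplicative, and its decay is geometric. ∎

In the setting of Remark 3, take as classes the components of each $S_i$ in the graph of possible links, and let $U$ consist of their indicators. *Define* the row-stochastic matrix $\pi$ by $\nu\mathbb EQ=\Gamma\pi$, and put $\Pi=U\pi$. A sequence of rounds that runs through all possible outcomes $|\Omega|$ times has a product that is positive on each class. This sequence occurs infinitely often almost surely, so the conclusions of Lemma 2 hold. The proof of Theorem 2(a,b) then applies unchanged.

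### B. Proof for Theorem 1

Put $c=1-\varepsilon\in[0,1)$. By (6), a round is $x^+=cy+\varepsilon h(y)$. For every schedule, its fixed points are exactly the solutions of

$$x=Wx-\eta g(Wx).\tag{7}$$

*Part (a).* Choose $w$ with $\theta\|R_\varepsilon\|_w<1$. Let $x^t,y^t,u^t$ denote the differences in $x$, $y$ and $h(y)$ between two trajectories. Then

$$x^{t+1}=cy^t+\varepsilon u^t,\qquad y^t=Ax^{t+1}+Bx^t,\qquad|u_k^t|\le\theta|y_k^t|.$$

Put $W_\zeta=A+\zeta B$. The formal series $\hat y=\sum_t\zeta^ty^t$ and $\hat u=\sum_t\zeta^tu^t$ satisfy

$$\hat y=R(\zeta)\hat u+(I-cW_\zeta)^{-1}Bx^0,\qquad R(\zeta)=\varepsilon(I-cW_\zeta)^{-1}W_\zeta.$$

Both matrix series have nonnegative coefficients. They converge when $\zeta\ge1$ and $c\zeta<1$, since the row sums of $W_\zeta$ are then at most $\zeta$. As $R(1)=R_\varepsilon$, we can fix $\zeta>1$ with $\theta\|R(\zeta)\|_w<1$.

For $e\in\Omega$, put $\bar y(e)=(\sum_{t\le T}\zeta^{2t}y^t(e)^2)^{1/2}$, and define $\bar u$ likewise. Young's convolution inequality gives, entrywise,

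$$\bar y\le R(\zeta)\bar u+C|x^0|\mathbf 1,$$

with $C$ independent of $T$. Also $\|\bar u\|_w\le\theta\|\bar y\|_w$. Hence $\|\bar y\|_w=O(|x^0|)$ uniformly in $T$, and $|x^t|=O(\zeta^{-t}|x^0|)$.

A power of the round map is thus a contraction. All trajectories converge geometrically to the unique solution of (7).

*Parts (b) and (c).* For $O\in\mathcal O$, take $H=a(I-O)$ and $g(x)=H(x-x^\circ)$. Put $D=I-\eta H=cI+\varepsilon O$. Then

$$\det(I-DW)=\det(I-cW)\det(I-R_\varepsilon O),\qquad\det(I-cW)>0.$$

For (b), Lemma 1 makes $I-DW$ singular. Equation (7) reads $(I-DW)x=(I-D)x^\circ$. Since $I-D$ is invertible, we can choose $x^\circ$ so that there is no solution. Any sequence of schedules uses some schedule infinitely often. A limit of $x^t$ would be a fixed point for that schedule, which is impossible.

For (c), take $x^\circ=0$ and use Lemma 1 to make $\det(I-DW)<0$. The round matrix is $\Psi=(I-DA)^{-1}DB$. The matrix $DA$ is nilpotent, because $D$ acts within clients and the schedule is acyclic. Hence $\det(I-\Psi)=\det(I-DW)<0$, and $\Psi$ has a real eigenvalue greater than $1$. ∎

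### C. Proof for Theorem 2

*Part (a), Step 1: the limiting dynamics.* Choose $w$ with $\theta\|\Pi\|_w<1$, and write $w_e=w_k$ for $e=(k,i)$. On $\mathbb R^r$, define

$$q_C=\Big(\sum_{e\in C}\frac{\pi_C(e)^2}{w_e}\Big)^{-1},\qquad\|z\|_q^2=\sum_Cq_Cz_C^2.$$

The classes are disjoint, so Cauchy–Schwarz gives $\|\pi u\|_q\le\|u\|_w$. Given $z$, put $u(e)=z_Cq_C\pi_C(e)/w_e$ on each class and $u(e)=0$ elsewhere. Then $\pi u=z$ and $\|u\|_w=\|z\|_q$, so

$$\|Uz\|_w=\|\Pi u\|_w\le\|\Pi\|_w\|z\|_q.$$

It follows that $z\mapsto\pi h(Uz)$ contracts $\|\cdot\|_q$ by the factor $\theta\|\Pi\|_w$. The field $V(z)=\pi g(Uz)=a(z-\pi h(Uz))$ therefore has a unique zero $z^*$, and

$$\langle z-z^*,V(z)\rangle_q\ge\alpha\|z-z^*\|_q^2,\qquad\alpha=a(1-\theta\|\Pi\|_w)>0.\tag{8}$$

The required point is $x^*=Uz^*$.

*Step 2: one round.* Condition on the current state $x$, and put

$$z=\nu x,\quad\delta=z-z^*,\quad\xi=x-Uz,\quad\Delta^2=|\delta|^2+|\xi|^2+\sigma^2+|g(x^*)|^2.$$

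Let $\hat g_k$ be the sum of client $k$'s stochastic gradients in the round. From $x^+=y-\eta\hat g$ and (3),

$$x^+=Px-\eta Q\hat g,\qquad y=Uz+P\xi-\eta(Q-I)\hat g.$$

Given the schedule, let $m$ be the largest $L^2$ norm of a stochastic gradient in the round. It is finite by induction along the order of computation. Every local iterate is within $O(|\xi|+\eta m)$, in $L^2$, of the corresponding block of $Uz$.

Smoothness gives $m=O(\Delta+\eta m)$, so $m=O(\Delta)$ for small $\eta$. Unbiasedness then gives

$$\mathbb E[\hat g\mid\text{schedule}]=E_l\,g(Uz)+O(|\xi|+\eta\Delta).$$

Now $\delta^+=\delta+\nu P\xi-\eta\nu Q\hat g$, and $\mathbb E[\nu P\xi]=\nu\xi=0$. By Lemma 2,

$$\mathbb E[\delta^+-\delta]=-\eta E_l\Gamma V(z)+O(\eta|\xi|+\eta^2\Delta),$$

$$\mathbb E|\delta^+-\delta|^2=O(|\xi|^2+\eta^2\Delta^2).$$

Also $\xi^+=(I-U\nu)P\xi+O(\eta\Delta)$ in $L^2$.

*Step 3: a Lyapunov function.* Let $\Phi(\delta)=\sum_Cq_C\delta_C^2/\gamma_C$. Step 2, inequality (8) and the bound $\eta|\delta||\xi|\le|\xi|^2+\eta^2\Delta^2$ give

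$$\mathbb E\Phi(\delta^+)\le\Phi(\delta)-2\eta E_l\alpha\|\delta\|_q^2+C_1(|\xi|^2+\eta^2\Delta^2).$$

On $\ker\nu$, define

$$\Lambda(\xi)=\sum_{n\ge0}\mathbb E|(I-U\nu)P_n\cdots P_1\xi|^2.$$

By Lemma 2, this is a finite quadratic form with $\Lambda(\xi)\ge|\xi|^2$ and $\mathbb E\Lambda((I-U\nu)P\xi)=\Lambda(\xi)-|\xi|^2$. Absorbing the cross term $O(\eta\Delta|\xi|)$ gives

$$\mathbb E\Lambda(\xi^+)\le\Lambda(\xi)-\tfrac12|\xi|^2+C_2\eta^2\Delta^2.$$

The function $\mathcal L=\Phi+(2C_1+2)\Lambda$ is comparable to $|x-x^*|^2$. For small $\eta$,

$$\begin{aligned}\mathbb E\mathcal L^+&\le\mathcal L-2\eta E_l\alpha\|\delta\|_q^2-|\xi|^2+C_3\eta^2\Delta^2\\&\le(1-c_1\eta)\mathcal L+C_3\eta^2\big(\sigma^2+|g(x^*)|^2\big).\end{aligned}$$

Iterating proves (a).

*Part (b).* Lemma 1 with $R=\Pi$ gives $H=a(I-O)$ such that

$$\det(\pi HU)=a^r\det(I-\Pi O)<0.$$

This choice depends on neither $E_l$ nor the schedule distribution. Take $g(x)=Hx$ and $D=(I-\eta H)^{E_l}$. Then $\mathbb Ex^{t+1}=\bar\Psi\,\mathbb Ex^t$, where

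$$\bar\Psi=\mathbb E[(I-DA)^{-1}DB]=\mathbb EP-\eta E_l\,\mathbb E[QHP]+O(\eta^2)$$

is a polynomial in $\eta$.

We use the following perturbation theorem [15, Ch. II, §2.3]. Suppose $1$ is a semisimple eigenvalue of $T$, with right and left eigenbases $U,\nu$ satisfying $\nu U=I$. Then the eigenvalues near $1$ of an analytic family $T+\eta T'+O(\eta^2)$ are $1+\eta\lambda+o(\eta)$, where $\lambda$ runs over the eigenvalues of $\nu T'U$ with multiplicity.

By Lemma 2, the theorem applies to $T=\mathbb EP$, and $\nu\,\mathbb E[QHP]\,U=\Gamma\pi HU$. The eigenvalues of $\bar\Psi$ near $1$ are thus

$$1-\eta E_l\lambda+o(\eta),\qquad\lambda\in\operatorname{spec}(\Gamma\pi HU).\tag{9}$$

Since $\det(\Gamma\pi HU)<0$, some $\lambda$ is real and negative. The spectral radius of $\bar\Psi$ therefore exceeds $1$ for all small $\eta$.

*Part (c).* Apply (9) to the empty schedule, for which $\bar\Psi=DW$ and $\Gamma=I$. The remaining eigenvalues tend to eigenvalues of $W$ inside the unit disc. Hence, for some $c_2>0$ and all small $\eta$,

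$$\det(I-DW)=(\eta E_l)^r\big(c_2\det(\pi HU)+o(1)\big)<0.$$

With $aI$ in place of $H$, this determinant is positive. Some admissible Hessian on the segment between them therefore makes $I-DW$ singular.

With local minimizers $x^\circ$, the fixed-point equation for every schedule is again $(I-DW)x=(I-D)x^\circ$. The matrix $I-D$ is invertible for $\eta<1/L$, so the argument for Theorem 1(b) applies. ∎

### D. Proof for Theorem 3

The worst masks are those in which every nonempty set is a holder set. We must therefore evaluate $\rho=\inf_w\max_S\|\Pi_S\|_w$. If $S$ splits into parts with no links between them, each part can be treated separately.

*Part (a).* On the complete network, each $\Pi_S$ is an orthogonal projection, so $\rho=1$.

The number $\tau\approx1.22347$ solves $17\tau^2-2\tau-23=0$. Equivalently,

$$r_0:=\frac{(1+\tau)^2}{4\tau}=\frac{(2+\tau)(8+9/\tau)}{49}\approx1.0102.$$

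Suppose some $w$ has $\|\Pi_S\|_w^2<r_0$ for all $S$. We show that the network is complete. Formula (5) gives two facts.

- For a two-way link $\{j,k\}$, we have $(w_j+w_k)^2/(4w_jw_k)<r_0$, so $1/\tau<w_k/w_j<\tau$.
- For a one-way link from $j$ to $k$, we have $1+w_k/w_j<r_0$, so $w_k<0.011\,w_j$.

Let $\{j,k\}$ and $\{k,l\}$ be two-way links with $j\ne l$. The weights $w_j,w_l$ differ by a factor less than $\tau^2$, so no one-way link joins $j$ and $l$.

If $j$ and $l$ are not linked at all, then $S=\{j,k,l\}$ has stationary distribution $(2,3,2)/7$. Put $s=2w_k/(w_j+w_l)<\tau$. Using $1/w_j+1/w_l\ge4/(w_j+w_l)$ in (5), we obtain

$$\|\Pi_S\|_w^2\ge\frac{(2+s)(8+9/s)}{49}>r_0,$$

because the middle expression decreases on $(0,3/2]$. This is a contradiction.

The two-way links therefore partition the clients into cliques. Every weight in the clique containing $\max_kw_k$ exceeds $\max_kw_k/\tau$, so that clique receives no link from outside. By strong connectivity, it is the whole network.

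Hence every incomplete strongly connected network has $\rho^2\ge r_0$. The three-client path attains $r_0$ at $w=(1,\tau,1)$. Substitution in (4) proves (a).

*Part (b).* Take $w=\mathbf 1$. For connected $S$ with $|S|\ge2$, all $n_k$ lie in $[2,M+1]$. Formula (5) and the Kantorovich inequality give

$$\|\Pi_S\|_w^2=\frac{|S|\sum n_k^2}{(\sum n_k)^2}\le\frac{(M+3)^2}{8(M+1)}.$$

This yields the lower bound on $\kappa^*(\mathcal G)$.

In a triangle-free $M$-regular network, each closed neighborhood $S$ induces a star. For it, $\sum n_k=3M+1$ and $Z:=\sum n_k^2=M^2+6M+1$. Apply the weighted AM–GM inequality to both factors of (5). For every $w$,

$$\|\Pi_S\|_w^2\ge\frac{(M+1)Z}{(3M+1)^2}\prod_{k\in S}w_k^{\frac1{M+1}-\frac{n_k^2}{Z}}.$$

Multiply these inequalities over the $K$ stars. Each client is a center once and a leaf $M$ times, so all powers of $w_k$ cancel. Thus $\rho\ge\beta/(3M+1)$, which is the upper bound on $\kappa^*(\mathcal G)$.

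*Part (c).* The last inequality with $M=2$ gives $\rho^2\ge51/49$. For $w=\mathbf 1$, singletons and the whole ring have norm $1$. A path of $\ell\ge2$ clients has squared norm

$$\frac{\ell(9\ell-10)}{(3\ell-2)^2}=1+\frac{2\ell-4}{(3\ell-2)^2}\le\frac{51}{49}.$$

The inequality is equivalent to $(\ell-3)(9\ell-34)\ge0$, which holds for all integers. Hence $\rho=\sqrt{51}/7$ and $\kappa^*(\mathcal G)=50+7\sqrt{51}$.

*Part (d).* On a directed path $S$ starting at $k$, the stationary distribution is concentrated at $k$. By (5), $\|\Pi_S\|_w^2=\sum_{j\in S}w_j/w_k$. Starting a path of $K-1$ clients at a client of least weight gives $\rho^2\ge K-1$. The choice $w=\mathbf 1$ attains this value, since the whole ring then has norm $1$. ∎
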